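# PARAMETER-FREE ALGORITHM WITH OPTIMAL COMPLEXITY SEPARATION FOR STRONGLY CONVEX-STRONGLY CONCAVE COMPOSITE SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the strongly convex-strongly concave problem $\min_x\max_y p(x)+R(x,y)-q(y)$ with a separate gradient oracle for each term. The known methods that call each oracle an optimal number of times must be given the smoothness and strong convexity constants. We give an algorithm whose only input is a starting point. It reaches relative accuracy $\varepsilon$ with $\mathcal O(\mathcal N\log\frac\kappa\varepsilon)$ calls of each oracle, where $\kappa$ is the condition number of the problem and $\mathcal N$ is the optimal coefficient for that oracle. For an $L_R$-smooth, $(\mu_x,\mu_y)$-strongly convex-concave $R$, the three coefficients are of order $1+\sqrt{L_p/\mu_x}$, $1+\sqrt{L_q/\mu_y}$ and $L_R/\sqrt{\mu_x\mu_y}$. The algorithm also adapts to the block smoothness of $R$. It applies to any fixed number of nonlinear couplings, where the separated bounds are new even for known constants. Finally, we prove that the additive term $\log\kappa$, which is absent when the constants are known, is necessary for deterministic parameter-free methods.

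## 1 INTRODUCTION

We consider the problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\;F(x,y)=\sum_{i=1}^mF_i(x,y),\tag{1}$$

where the terms $F_i$ are smooth and convex-concave, and their sum is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Calls of the different gradients $\nabla F_i$ are counted separately. The principal case is

$$F(x,y)=p(x)+R(x,y)-q(y).\tag{2}$$

### 1.1 Separation of Complexities and Knowledge of the Constants

Let $L_p,L_q,L_R$ be the smoothness constants in (2), and put $\kappa_p=L_p/\mu_x$, $\kappa_q=L_q/\mu_y$. Our starting point is Theorem 3 of Borodich et al. (2023). It gives $\mathcal O((\sqrt{\kappa_p}+\sqrt{\kappa_q})\log\frac1\varepsilon)$ calls of each of $\nabla p,\nabla q$, and

$$\mathcal O\left(\Big(\sqrt{\kappa_p}+\sqrt{\kappa_q}+\frac{L_R}{\sqrt{\mu_x\mu_y}}\Big)\log\frac{L_R}{\min\{\mu_x,\mu_y\}}\log\frac1\varepsilon\right)\tag{3}$$

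calls of $\nabla R$. Kovalev & Borodich (2024) separated all three counts, with optimal bounds for bilinear $R$. Podlipnova et al. (2026) found the optimal bounds for general $R$. Each of these algorithms uses the problem constants to decide how often to call each oracle.

Ke et al. (2026) gave a method that needs no constants. It treats the smooth part of the objective as a single oracle, and its search over the parameters adds a squared logarithm. This leaves open whether optimal separation is possible without knowing the constants, and at what price.

### 1.2 On the Importance of Adaptivity

Problem (2) has seven constants: $L_p$, $L_q$, three block constants of $R$, and $\mu_x,\mu_y$. The last two are especially hard to estimate, since finitely many gradients cannot certify a global lower bound on curvature.

Separation makes the usual search over these constants problematic. With one oracle, candidate tunings can be tried in order of cost. With several oracles the cost is a vector, and a trial that is affordable for one oracle may exceed the entire optimal budget of another. We therefore design an algorithm in which every failed trial identifies a particular constant that was guessed wrongly.

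### 1.3 Main Contributions

- **Parameter-free separation.** Algorithm 1 uses no problem constants, no target accuracy and no function values. It attains the optimal coefficient for every oracle simultaneously, with the factor $\log(\kappa/\varepsilon)$ (Theorem 3).
- **Several nonlinear couplings.** The result holds for every fixed $m$ in (1). With known constants, the factor becomes $\log(1/\varepsilon)$. Already for two couplings this improves earlier bounds polynomially.
- **The price of adaptivity.** No deterministic parameter-free method can replace $\log\kappa$ by $o(\log\kappa)$ in this guarantee. The loss appears even if only one bit of information about the constants is missing (Theorem 4).

## 2 NOTATION AND ASSUMPTIONS

We write $z=(x,y)$ and $T_H=(\nabla_xH,-\nabla_yH)$, with $T=T_F$. For $\Sigma=\operatorname{diag}(\sigma_x\mathbf I,\sigma_y\mathbf I)\succ0$, let $\|z\|_\Sigma^2=\sigma_x\|x\|^2+\sigma_y\|y\|^2$. We put $\mathbf M=\operatorname{diag}(\mu_x\mathbf I,\mu_y\mathbf I)$.

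**Definition 1.** *A differentiable function $H$ is $(L_{xx},L_{xy},L_{yy})$-smooth if, for all $z,z'$,*

$$\begin{aligned}\|\nabla_xH(z)-\nabla_xH(z')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_yH(z)-\nabla_yH(z')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.\end{aligned}$$

**Assumption 1.** *Each $F_i$ is convex in $x$, concave in $y$, and $(L^i_{xx},L^i_{xy},L^i_{yy})$-smooth.*

**Assumption 2.** *The sum $F$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.*

It does not matter which terms supply the curvature. Assumption 2 gives

$$\langle T(z)-T(z'),z-z'\rangle\ge\|z-z'\|_{\mathbf M}^2,\tag{4}$$

so $T$ has a unique zero $z^*$, the solution of (1). Define

$$a_i=\sqrt{\frac{L^i_{xx}}{\mu_x}},\qquad b_i=\frac{L^i_{xy}}{\sqrt{\mu_x\mu_y}},\qquad c_i=\sqrt{\frac{L^i_{yy}}{\mu_y}},$$

$$\mathcal N_i=1+a_i+b_i+c_i+\sqrt{a_ib_ic_i},\qquad \kappa=2+\sum_{i=1}^m(a_i^2+b_i+c_i^2).$$

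**Definition 2.** *For a starting point $z^0$ and $0<\varepsilon\le\frac12$, a point $z$ is $\varepsilon$-accurate if $\|z-z^*\|_{\mathbf M}\le\varepsilon\|z^0-z^*\|_{\mathbf M}$.*

Such a point satisfies the Euclidean criterion $\|z-z^*\|^2\le\varepsilon'$ whenever $\varepsilon^2\|z^0-z^*\|_{\mathbf M}^2\le\varepsilon'\min\{\mu_x,\mu_y\}$.

## 3 PARAMETER-FREE ALGORITHM

We describe the idea, then the outer method (Theorem 1), the auxiliary solver (Theorem 2) and their total cost (Theorem 3). The section ends with the lower bound (Theorem 4).

### 3.1 Idea

Let $J_\Sigma w$ be the proximal point of $w$, that is, the unique solution $u$ of

$$T(u)+\Sigma(u-w)=0.\tag{5}$$

The outer method is the inexact proximal point method of Rockafellar (1976), with $\sigma_x,\sigma_y$ serving as guesses of $\mu_x,\mu_y$. It makes two consecutive steps. If one block still moves substantially in the second step, the guess for that block is provably not too small, and we halve it.

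To solve (5), we replace every $T_{F_i}$ by an affine model that is refreshed on its own time grid. The models jointly determine one path, whose mean approximates $J_\Sigma w$. Each model satisfies an inequality that holds for every path, in the spirit of dissipative systems (Willems, 1972). It is therefore unaffected by wrong guesses for the other terms. The inequality follows from three computable tests, one for each block smoothness constant, so a failed test tells us which guess to double.

| Reference | Calls of $\nabla p$ | Calls of $\nabla R$ | Parameter-free |
|---|---|---|---|
| Borodich et al. (2023) | $(\sqrt{\kappa_p}+\sqrt{\kappa_q})\log\frac1\varepsilon$ | bound (3) | ✗ |
| From Kovalev & Borodich (2024) | $\sqrt{\kappa_p}\log\frac1\varepsilon$ | $(1+a_R^2+b_R+c_R^2)\log\frac1\varepsilon$ | ✗ |
| Podlipnova et al. (2026) | $\sqrt{\kappa_p}\log\frac1\varepsilon$ | $\mathcal N_R\log\frac1\varepsilon$ | ✗ |
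| Ke et al. (2026) | $\chi(\log^2(2+\chi)+\log\frac1\varepsilon)$ | same as for $\nabla p$ | ✓ |
| **This paper** | $\sqrt{\kappa_p}\log\frac\kappa\varepsilon$ | $\mathcal N_R\log\frac\kappa\varepsilon$ | ✓ |

Table 1: Upper bounds for (2), up to absolute constants, for $\kappa_p,\kappa_q\ge1$. The bounds for $\nabla q$ are symmetric. The index $R$ refers to the term $R$, and $\chi=(L_p+L_q+L_R)/\sqrt{\mu_x\mu_y}$.

**Algorithm 1**

**Input:** $z^0=(x^0,y^0)$.

1. Take any unit vectors $e_x,e_y$ and set
$$\sigma_x=\langle\nabla_xF(x^0+e_x,y^0)-\nabla_xF(z^0),e_x\rangle,\qquad \sigma_y=\langle\nabla_yF(z^0)-\nabla_yF(x^0,y^0+e_y),e_y\rangle.$$
2. Set $A_i=B_i=C_i=1$ for all $i$. These guesses are updated by Prox (Algorithm 2) and kept between its calls.
3. For $k=0,1,2,\dots$:
   - Compute $z'=\mathrm{Prox}(z^k,\Sigma)$, $z''=\mathrm{Prox}(z',\Sigma)$ and $\Delta=\|z'-z^k\|_\Sigma$.
   - Mark block $x$ if $\sqrt{\sigma_x}\|x''-x'\|>\Delta/4$. Mark block $y$ if $\sqrt{\sigma_y}\|y''-y'\|>\Delta/4$.
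   - If no block is marked, set $z^{k+1}=z'$. Otherwise set $z^{k+1}=z^k$ and halve $\sigma$ for each marked block.

### 3.2 Convergence of Algorithm 1

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let every call of Prox satisfy*

$$\|\mathrm{Prox}(w,\Sigma)-J_\Sigma w\|_\Sigma\le\tfrac1{16}\|w-J_\Sigma w\|_\Sigma.\tag{6}$$

*Then $\mathbf M/50\preceq\Sigma\preceq\kappa\mathbf M$ throughout Algorithm 1, and for all $k\ge0$,*

$$\|z^k-z^*\|_{\mathbf M}\le(50\kappa)^4\,2^{-k}\,\|z^0-z^*\|_{\mathbf M}.$$

The proof is in Appendix A.1.

**Solving the auxiliary subproblems.** A *path* is a step function $z(t)$ on $[0,1)$, and $\bar z=\int_0^1z(t)\,dt$ is its mean.

**Definition 3.** *A surrogate consists of a fixed partition of $[0,1)$ into finitely many intervals, called slots, and a rule. At the start of each slot, using only the past of the path, the rule announces a map $G(z)=h+\Lambda z$, where $\Lambda$ is a nonnegative multiple of the identity on each block. The response to the path is $g(t)=G(z(t))$, with $G$ the map in force at time $t$.*

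The next lemma is the main technical step. Its explicit construction is in Appendix A.2.

**Lemma 1.** *Let $H$ be convex-concave and $(L_{xx},L_{xy},L_{yy})$-smooth. From a center $w$ and any positive integers $A,B,C$, one can construct a surrogate and three tests, called the $A$-, $B$- and $C$-test, with the following properties on every path.*

1. *The surrogate and the tests together call $\nabla H$ at most*
$$\mathcal C(A,B,C)=90\big(\sqrt A+B+\sqrt C+\sqrt B\,(AC)^{1/4}\big)\quad\text{times.}$$
2. *The $A$-test can fail only if $A<L_{xx}$, the $B$-test only if $B<L_{xy}$, and the $C$-test only if $C<L_{yy}$.*
3. *If all three tests pass, then for every $u$,*
$$\int_0^1\langle g(t)-T_H(u),z(t)-u\rangle\,dt\ge-\tfrac12\|w-u\|^2.\tag{7}$$

**Algorithm 2** $\mathrm{Prox}(w,\Sigma)$

1. Put $\Gamma=128m$. Express $w$ and all $F_i$ in the coordinates $(\Sigma/\Gamma)^{1/2}z$.
2. For each $i$, start the surrogate of Lemma 1 for $F_i$, with center $w$ and guesses $A_i,B_i,C_i$.
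3. Go through the intervals of the common refinement of the $m$ partitions from left to right. On each interval, let $G_1,\dots,G_m$ be the maps in force, and let $z(t)$ solve the diagonal linear system
$$\sum_{i=1}^mG_i(z)+\Gamma(z-w)=0.\tag{8}$$
4. If some test fails, double the corresponding guess and return to step 2. Otherwise output $\bar z$ in the original coordinates.

We call one execution of steps 2–4 a *pass*.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 2 terminates and its output satisfies (6). A pass calls $\nabla F_i$ at most $\mathcal C(A_i,B_i,C_i)$ times. The guesses $A_i,B_i,C_i$ are doubled only when they are smaller than, respectively,*

$$\frac{\Gamma L^i_{xx}}{\sigma_x},\qquad\frac{\Gamma L^i_{xy}}{\sqrt{\sigma_x\sigma_y}},\qquad\frac{\Gamma L^i_{yy}}{\sigma_y}.\tag{9}$$

The proof is in Appendix A.2.

**Overall complexity.** Theorems 1 and 2 lead to the main result.

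**Theorem 3.** *Let Assumptions 1 and 2 hold and let $0<\varepsilon\le\frac12$. All iterates $z^k$ of Algorithm 1 with $k\ge k_\varepsilon=\lceil\log_2((50\kappa)^4/\varepsilon)\rceil$ are $\varepsilon$-accurate. Simultaneously for all $i$, computing $z^{k_\varepsilon}$ takes*

$$\mathcal O\Big(m\,\mathcal N_i\Big(\log\frac1\varepsilon+m\log(m\kappa)\Big)\Big)\quad\text{calls of }\nabla F_i,$$

*including all failed passes, with an absolute hidden constant. For fixed $m$ this is $\mathcal O(\mathcal N_i\log\frac\kappa\varepsilon)$.*

*If the constants are known, iterating Algorithm 2 gives an $\varepsilon$-accurate point with $\mathcal O(m\,\mathcal N_i\log\frac1\varepsilon)$ calls of each $\nabla F_i$.*

The proof is in Appendix A.3.

**Corollary 1.** *In (2), let $p,q$ be convex and $L_p$-, $L_q$-smooth. Let $R$ be $L_R$-smooth, $\mu_x$-strongly convex and $\mu_y$-strongly concave. Without being given any of these constants, Algorithm 1 reaches an $\varepsilon$-accurate point with*

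$$\mathcal O\Big(\Big(1+\sqrt{\tfrac{L_p}{\mu_x}}\Big)\log\tfrac\kappa\varepsilon\Big),\qquad \mathcal O\Big(\Big(1+\sqrt{\tfrac{L_q}{\mu_y}}\Big)\log\tfrac\kappa\varepsilon\Big),\qquad \mathcal O\Big(\tfrac{L_R}{\sqrt{\mu_x\mu_y}}\log\tfrac\kappa\varepsilon\Big)$$

*calls of $\nabla p$, $\nabla q$ and $\nabla R$, respectively.*

*Proof.* The three terms are $(L_p,0,0)$-, $(0,0,L_q)$- and $(L_R,L_R,L_R)$-smooth. For $R$ we have $a_R,c_R\ge1$ and $b_R=a_Rc_R$, so $\mathcal N_R\le5b_R$. ∎

**Remark 1.** *The distance to $z^*$ cannot be certified without $\mu_x,\mu_y$, so Algorithm 1 is stated as an anytime method. It can be stopped when $\|T(z^k)\|$ is below a tolerance. This costs one more call of each oracle per iteration.*

### 3.3 The Price of Adaptivity

For (2) with known constants, Podlipnova et al. (2026, Theorem 2.3) prove that $\Omega(\sqrt{\kappa_p})$, $\Omega(\sqrt{\kappa_q})$ and $\Omega(\mathcal N_R)$ calls are needed to halve the distance. Each of these bounds gains the factor $\log\frac1\varepsilon$ when, respectively, $\kappa_p$, $\kappa_q$ or $\max\{1+a_R^2,b_R,1+c_R^2\}$ is at least $4$. In that range Theorem 3 is therefore optimal for $\varepsilon\le1/\kappa$, even among methods that know the constants.

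It remains to examine the term $\log\kappa$. Consider a deterministic method that starts at $0$, makes arbitrary value and gradient queries, and may update its estimate of $z^*$ after each query.

**Theorem 4.** *Let $k\ge2$, $0<\nu\le(10k)^{-6}$, $n=\lfloor\frac k{16}\log_2\frac1\nu\rfloor$ and $d_x,d_y\ge5n$. For every deterministic method there is a problem (2) with $R=0$ and $5$-smooth quadratics $p,q$ such that:*

1. *one of $p,q$ is $k^{-2}$-strongly convex and the other is $\nu$-strongly convex;*
2. *no estimate is $\frac12$-accurate before the $k^{-2}$-strongly convex function has been queried $n$ times.*

*The method may depend on $k$ and $\nu$. It is only not told which function has which constant.*

The proof is in Appendix B. On these problems $\kappa=\Theta(1/\nu)$, and the better conditioned term has $\mathcal N=\Theta(k)$. Theorem 4 forces $\Omega(\mathcal N\log\kappa)$ calls of its gradient, which matches Theorem 3. If the missing bit is revealed, $\mathcal O(\mathcal N)$ calls suffice.

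## 4 DISCUSSION OF THE RESULTS AND RELATED WORKS

### 4.1 Methods with Known Constants

Compared with Borodich et al. (2023), Corollary 1 separates $\nabla p$ from $\nabla q$. It also removes $\sqrt{\kappa_p}+\sqrt{\kappa_q}$ from (3) and replaces the product of logarithms by one logarithm. For known constants, these improvements and the coefficient $\mathcal N_R$ are due to Podlipnova et al. (2026), the closest earlier work. With a single oracle, the coefficient goes back to Wang & Li (2020), up to logarithms. For problem (2), our contributions are the parameter-free guarantee and the lower bound on its price.

For several nonlinear couplings, the rates themselves improve. Let $\mu_x=\mu_y=1$, and let two couplings be $(D,\sqrt D,1)$- and $(1,\sqrt D,D)$-smooth, with $D\ge1$. Merging them and applying Podlipnova et al. (2026) gives the coefficient $D^{3/4}$. The variational inequality method of Kovalev & Borodich (2024) keeps them separate but gives $D$. Theorem 3 gives $\sqrt D$ for each. Nguyen et al. (2026) separate the partial gradients of different blocks, with known constants and a linear dependence on the diagonal smoothness of the coupling.

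### 4.2 Parameter-Free Methods

For one $L$-smooth function, Ke et al. (2026, Theorem 3) obtain the coefficient $\chi=L/\sqrt{\mu_x\mu_y}$ with the additive cost $\chi\log^2(2+\chi)$. They measure the residual norm and also allow constraints. In the unconstrained case, Theorem 3 with $m=1$ lowers this cost to $\chi\log(2+\chi)$. Indeed, $\kappa\le5\chi^2$, and passing between the two relative accuracy criteria changes $\varepsilon$ only by a power of $\kappa$.

For minimization, Wu et al. (2026) give parameter-free gradient sliding. Guessing and checking a strong convexity constant appears in Nesterov (2013) and Lan et al. (2023).

### 4.3 Techniques and Limitations

Several ingredients of Lemma 1 are known.

- Lemma 3 is Nesterov's (1983) acceleration, in the form used in gradient sliding (Lan, 2016).
- Lemma 4 is a weighted form of Welford's (1962) recursion.
- Lemma 5 builds on accumulative regularization (Allen-Zhu, 2018; Lan et al., 2023).
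- Lemma 6 uses the partial conjugate of Kovalev & Gasnikov (2022) and a rescaling as in Kovalev & Borodich (2024). Podlipnova et al. (2026) use a related asymmetric step.
- Freezing the opposite block appears in Wang & Li (2020) and Luo et al. (2026). The correction (16) is of the type introduced by Solodov & Svaiter (1999).

What we add is a form of these tools that is valid against an arbitrary path and can be tested one constant at a time.

Our absolute constants are large, and we do not claim that the dependence on $m$ is optimal. Theorem 4 covers deterministic methods. It shows that the guarantee of Theorem 3 cannot be improved uniformly, not that $\log\kappa$ is needed for every configuration of the constants.

## REFERENCES

Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

E. Borodich, G. Kormakov, D. Kovalev, A. Beznosikov, and A. Gasnikov. Optimal algorithm with complexity separation for strongly convex-strongly concave composite saddle point problems. arXiv:2307.12946, 2023. Bounds are quoted as stated in the manuscript titled "Near-optimal algorithm with complexity separation…".

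S. Ke, S. Mei, and J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.

D. Kovalev and E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

D. Kovalev and A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. *NeurIPS*, 2022.

G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159, 2016.

G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.

R. Luo, A. Rodomanov, and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

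Yu. Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Doklady AN SSSR*, 269, 1983.

Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140, 2013.

N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn, and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.

I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, and A. Gasnikov. Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851, 2026.

R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14, 1976.

M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7, 1999.

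Y. Wang and J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.

B. P. Welford. Note on a method for calculating corrected sums of squares and products. *Technometrics*, 4, 1962.

J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

Y. Wu, Y. Ouyang, Z. Zhang, and Q. Luo. Universal and parameter-free gradient sliding for composite optimization. arXiv:2603.23492, 2026.

## A MISSING PROOFS

### A.1 Proof of Theorem 1

Write $\rho_\Sigma(z)=\|z-J_\Sigma z\|_\Sigma$. We omit the index $\Sigma$ of $J$ and $\rho$ when it is fixed.

**Lemma 2.** *For all $z,z'$:*

(a) $\|Jz-Jz'\|_\Sigma\le\|z-z'\|_\Sigma$ *and* $\|Jz-Jz'\|_{\mathbf M}\le\frac12\|z-z'\|_\Sigma$.

(b) *If $\Sigma/2\preceq\Sigma'\preceq\Sigma$, then $\rho_{\Sigma'}(z)\le\sqrt2\,\rho_\Sigma(z)$.*

(c) $\rho(z)\le\|z-z^*\|_\Sigma$. *If $\mathbf M/50\preceq\Sigma\preceq\kappa\mathbf M$, then also $\|z-z^*\|_{\mathbf M}\le6\sqrt\kappa\,\rho(z)$.*

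*Proof.* (a) Put $d=Jz-Jz'$. By (4) and (5),

$$0\le\|d\|_{\mathbf M}^2\le\langle\Sigma(z-z'),d\rangle-\|d\|_\Sigma^2\le\tfrac14\|z-z'\|_\Sigma^2.$$

Both claims follow.

(b) Put $v=z-J_\Sigma z$ and $v'=z-J_{\Sigma'}z$, and let $\rho=\|v\|_\Sigma$, $\rho'=\|v'\|_{\Sigma'}$. Monotonicity gives $\langle\Sigma v-\Sigma'v',v'-v\rangle\ge0$. Hence

$$\rho^2+\rho'^2\le\langle(\Sigma+\Sigma')v,v'\rangle\le\big(\sqrt2+1/\sqrt2\big)\rho\rho'.$$

Thus $(\rho'-\sqrt2\rho)(\rho'-\rho/\sqrt2)\le0$, which proves the claim.

(c) The first claim follows from $\langle\Sigma(z-Jz),Jz-z^*\rangle\ge0$. For the second, (4) gives $\|Jz-z^*\|_{\mathbf M}\le\|\Sigma(z-Jz)\|_{\mathbf M^{-1}}\le\sqrt\kappa\,\rho(z)$. Also $\|z-Jz\|_{\mathbf M}\le\sqrt{50}\,\rho(z)\le5\sqrt\kappa\,\rho(z)$, since $\kappa\ge2$. ∎

**Proof of Theorem 1.** Initially $\mu_x\le\sigma_x\le\sum_iL^i_{xx}\le\kappa\mu_x$, and likewise for $y$. Consider an iteration, with $z=z^k$. By (6),

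$$\tfrac{15}{16}\rho(z)\le\Delta\le\tfrac{17}{16}\rho(z),\qquad\tfrac{15}{16}\rho(z')\le\|z''-z'\|_\Sigma.\tag{10}$$

Lemma 2(a) gives $\rho(z')\le\|z'-Jz\|_\Sigma+\|Jz-Jz'\|_\Sigma\le\frac{16}{15}\Delta$. Using (6) again,

$$\|(z''-z')-(Jz'-Jz)\|_\Sigma\le\tfrac1{16}\big(\rho(z)+\rho(z')\big)\le\tfrac2{15}\Delta.$$

If $\sigma_x\le\mu_x/25$, then by Lemma 2(a)

$$\sqrt{\sigma_x}\|x''-x'\|\le\tfrac15\|Jz'-Jz\|_{\mathbf M}+\tfrac2{15}\Delta\le\big(\tfrac1{10}+\tfrac2{15}\big)\Delta\le\tfrac14\Delta.$$

In this case block $x$ is not marked, whatever the value of $\sigma_y$. The same argument applies to $y$. This proves the bounds on $\Sigma$. It also shows that the number $h$ of iterations with a marked block is at most $2\log_2(50\kappa)$.

In an iteration with a marked block, $\rho_\Sigma(z^k)$ grows by at most the factor $\sqrt2$, by Lemma 2(b). In any other iteration $\|z''-z'\|_\Sigma\le\frac{\sqrt2}4\Delta$, so (10) gives $\rho(z')\le\frac{17\sqrt2}{60}\rho(z)\le\frac12\rho(z)$. By Lemma 2(c), the initial residual is at most $\sqrt\kappa\|z^0-z^*\|_{\mathbf M}$. Therefore, with the current $\Sigma$,

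$$\rho_\Sigma(z^k)\le2^{-k+3h/2}\sqrt\kappa\,\|z^0-z^*\|_{\mathbf M}\le2^{-k}(50\kappa)^3\sqrt\kappa\,\|z^0-z^*\|_{\mathbf M}.$$

The second claim of Lemma 2(c) completes the proof. ∎

### A.2 Proof of Theorem 2

Write $\operatorname{Cov}(g,z)=\int_0^1\langle g,z\rangle\,dt-\langle\bar g,\bar z\rangle$.

The surrogates in Lemmas 3 and 5 use only the means of the path over past slots. Replacing the path by its slot means therefore preserves the announced maps and the means of the path and the response. It does not increase the integral of their inner product, because $\Lambda\succeq0$. So it suffices to prove these two lemmas for paths that are constant on slots.

In both lemmas, the construction and its cost depend on a supplied number $L>0$. Only the final inequality requires this number to be a valid smoothness constant.

**Lemma 3.** *Let $f$ be convex and differentiable. For a center $w$ and $L,\delta>0$, there is a surrogate with $n=\lceil2\sqrt{L/\delta}\rceil$ slots and one call of $\nabla f$ per slot such that, if $f$ is $L$-smooth,*

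$$\int_0^1\langle g(t)-\nabla f(u),x(t)-u\rangle\,dt\ge-\frac\delta2\|w-u\|^2\quad\text{for all paths and all }u.$$

*Proof.* Put $W_l=\frac{l(l+1)}{n(n+1)}$, $\omega_l=W_l-W_{l-1}$ and $\theta_l=\omega_l/W_l=\frac2{l+1}$. Slot $l$ has length $\omega_l$, and $x_l$ denotes the mean of the path on it. Starting from $x_0=X_0=w$, define

$$Y_l=(1-\theta_l)X_{l-1}+\theta_lx_{l-1},\qquad G_l(x)=\nabla f(Y_l)+\frac\delta{\omega_l}(x-x_{l-1}),\qquad X_l=(1-\theta_l)X_{l-1}+\theta_lx_l.$$

Smoothness at $Y_l$, followed by convexity, gives

$$f(X_l)\le(1-\theta_l)f(X_{l-1})+\theta_l\big(f(u)+\langle\nabla f(Y_l),x_l-u\rangle\big)+\tfrac{L\theta_l^2}2\|x_l-x_{l-1}\|^2.$$

Multiply by $W_l$. Use $LW_l\theta_l^2\le4L/n^2\le\delta$ and the identity

$$2\langle x_l-x_{l-1},x_l-u\rangle=\|x_l-x_{l-1}\|^2+\|x_l-u\|^2-\|x_{l-1}-u\|^2.$$

This yields

$$W_lf(X_l)-W_{l-1}f(X_{l-1})-\omega_lf(u)\le\omega_l\langle G_l(x_l),x_l-u\rangle+\tfrac\delta2\big(\|x_{l-1}-u\|^2-\|x_l-u\|^2\big).$$

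Sum over $l$. Since $X_n=\bar x$ and $f(\bar x)-f(u)\ge\langle\nabla f(u),\bar x-u\rangle$, the claim follows. ∎

The next identity turns the last point of one sequence into the mean of another.

**Lemma 4.** *Let $\gamma_1,\dots,\gamma_{n-1}>0$ and $P_l=1+\sum_{k\le l}\gamma_k$. Put $\omega_l=1/P_{l-1}-1/P_l$ for $l<n$ and $\omega_n=1/P_{n-1}$, so that $\sum_l\omega_l=1$. Given vectors $\tilde x_l,\tilde g_l$ for $1\le l\le n$, define*

$$x_l=P_{l-1}\tilde x_l-\sum_{k<l}\gamma_k\tilde x_k,\qquad g_l=P_{l-1}\tilde g_l-\sum_{k<l}\gamma_k\tilde g_k.\tag{11}$$

*Then $\sum_l\omega_lx_l=\tilde x_n$, $\sum_l\omega_lg_l=\tilde g_n$, and*

$$\sum_l\omega_l\langle g_l,x_l\rangle=\langle\tilde g_n,\tilde x_n\rangle+\sum_{l<n}\gamma_l\langle\tilde g_l-\tilde g_n,\tilde x_l-\tilde x_n\rangle.\tag{12}$$

*Proof.* Both sides of (12) are symmetric bilinear forms in $(\tilde g,\tilde x)$, so we may assume $\tilde g=\tilde x$. Put $S_l=\sum_{k\le l}\gamma_k\tilde x_k$. Expanding the squares gives

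$$\omega_l\|x_l\|^2=\gamma_l\|\tilde x_l\|^2+\frac{\|S_{l-1}\|^2}{P_{l-1}}-\frac{\|S_l\|^2}{P_l}\qquad(l<n),$$

$$\omega_n\|x_n\|^2=P_{n-1}\|\tilde x_n\|^2-2\langle\tilde x_n,S_{n-1}\rangle+\frac{\|S_{n-1}\|^2}{P_{n-1}}.$$

Adding these equalities proves (12). The map (11) fixes constant sequences. Taking one of the two sequences constant in (12) gives the formula for the mean of the other. ∎

**Lemma 5.** *Let $f$ be convex and differentiable. For a center $w$ and $L,\lambda>0$, there is a surrogate with at most $1+15\sqrt{L/\lambda}$ calls of $\nabla f$ such that, if $f$ is $L$-smooth, every path satisfies*

$$\operatorname{Cov}(g,x)\ge\frac1{2\lambda}\|\bar g-\nabla f(\bar x)\|^2-\frac\lambda2\|\bar x-w\|^2.\tag{13}$$

*Proof.* **An auxiliary procedure.** We first describe a procedure that, in step $l$, announces an affine map $\tilde G_l$, receives a point $\tilde x_l$, and records $\tilde g_l=\tilde G_l(\tilde x_l)$.

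Let $\lambda_j=2^j\lambda$, and let $\ell\ge0$ be the least integer with $\lambda_\ell\ge L$. Put $v_0=w$ and $r_j(x)=\sum_{1\le i<j}\lambda_i(x-v_i)$.

In stage $j=1,\dots,\ell$, run the rule of Lemma 3 with center $v_{j-1}$ and $\delta=\lambda_j/4$, one step per slot, and add $r_j$ to every announced map. Let $v_j$ be the mean of the points received in this stage, weighted by the slot lengths of Lemma 3. Give a step of stage $j$ the weight $\gamma_l$ equal to $2^j$ times its slot length. After the stages, make one last step, numbered $n$, with

$$\tilde G_n(x)=\nabla f(v_\ell)+r_{\ell+1}(x).$$

For $1\le j\le\ell$ we have $\lambda_j<2L$, so stage $j$ makes $\lceil4\sqrt{L/\lambda_j}\rceil\le6\sqrt{L/\lambda_j}$ calls. The total is at most $1+15\sqrt{L/\lambda}$.

**The surrogate.** The weights $\gamma_l$ are known in advance. Use slots with the lengths $\omega_l$ of Lemma 4. In slot $l$, announce

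$$G_l(x)=P_{l-1}\,\tilde G_l\Big(\frac{x+\sum_{k<l}\gamma_k\tilde x_k}{P_{l-1}}\Big)-\sum_{k<l}\gamma_k\tilde g_k.$$

This map has the same nonnegative slope as $\tilde G_l$. At the end of the slot, with slot mean $x_l$, pass $\tilde x_l=(x_l+\sum_{k<l}\gamma_k\tilde x_k)/P_{l-1}$ to the auxiliary procedure.

Then (11) holds with $g_l=G_l(x_l)$. For a path that is constant on slots, Lemma 4 gives

$$\bar x=\tilde x_n,\qquad\bar g=\tilde g_n,\qquad\operatorname{Cov}(g,x)=\sum_{j=1}^\ell2^jE_j,$$

where $E_j$ is the weighted mean of $\langle\tilde g_l-\bar g,\tilde x_l-\bar x\rangle$ over stage $j$.

**The inequality.** Put

$$e_j=\lambda_j(v_j-\bar x),\qquad e=\sum_{j=1}^\ell e_j,\qquad\xi=\nabla f(v_\ell)-\nabla f(\bar x).$$

Then $\bar g-\nabla f(\bar x)=\xi-e$, and $\|\xi\|\le\|e_\ell\|$ because $\lambda_\ell\ge L$.

Apply Lemma 3 to stage $j$ with $u=\bar x$. The map $r_j$ is monotone and $r_j(\bar x)=-\sum_{1\le i<j}e_i$. Hence

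$$E_j\ge-\frac{\lambda_j}8\|v_{j-1}-\bar x\|^2+\Big\langle\sum_{i=j}^\ell e_i-\xi,\;v_j-\bar x\Big\rangle.$$

Multiply by $\lambda_j$, so that the first term becomes $-\frac12\|e_{j-1}\|^2$. Sum over $j$, using $\sum_{1\le j\le i\le\ell}\langle e_i,e_j\rangle=\frac12\|e\|^2+\frac12\sum_{j=1}^\ell\|e_j\|^2$. We obtain

$$\lambda\operatorname{Cov}(g,x)\ge\tfrac12\|e\|^2-\langle\xi,e\rangle+\tfrac12\|e_\ell\|^2-\tfrac12\|e_0\|^2\ge\tfrac12\|e-\xi\|^2-\tfrac12\|e_0\|^2.$$

This also holds for $\ell=0$. Since $e_0=\lambda(w-\bar x)$, it is (13). ∎

Inequality (13) involves no unknown point, and one more gradient call suffices to check it. The next lemma lets us trade smoothness in $x$ against smoothness in $y$.

**Lemma 6.** *Let $H$ be differentiable and convex-concave. Let $s_1=1$ and $1\le s_k\le s_{k-1}+1$ for $k\ge2$. Given points $z_k=(x_k,y_k)$, $1\le k\le K$, put $X_0=0$, $\zeta_0=0$ and*

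$$\begin{gathered}X_k=\frac{(s_k-1)X_{k-1}+x_k}{s_k},\qquad\zeta_k=\nabla_yH(X_k,y_k),\\ H_k(x,y)=s_kH\Big(\frac{(s_k-1)X_{k-1}+x}{s_k},\,y\Big)-(s_k-1)\langle\zeta_{k-1},y\rangle.\end{gathered}\tag{14}$$

*Then $\sum_{k=1}^K\langle T_{H_k}(z_k)-T_H(u),z_k-u\rangle\ge0$ for every $u=(u_x,u_y)$.*

*Proof.* With $\xi_k=\nabla_xH(X_k,y_k)$, we have

$$T_{H_k}(z_k)=\big(\xi_k,\;-s_k\zeta_k+(s_k-1)\zeta_{k-1}\big).$$

Subtracting an affine function from $H$ does not change $T_{H_k}(z_k)-T_H(u)$. So we may assume $H(u)=0$ and $\nabla H(u)=0$. Then $H(u_x,y)\le0\le H(x,u_y)$ for all $x,y$. By concavity,

$$\Phi_k:=H(X_k,y_k)+\langle\zeta_k,u_y-y_k\rangle\ge H(X_k,u_y)\ge0.$$

Since $x_k-u_x=(s_k-1)(X_k-X_{k-1})+(X_k-u_x)$, convexity and $H(u_x,y_k)\le0$ give

$$\langle\xi_k,x_k-u_x\rangle\ge s_kH(X_k,y_k)-(s_k-1)H(X_{k-1},y_k).$$

For $k\ge2$, concavity also gives $H(X_{k-1},y_k)+\langle\zeta_{k-1},u_y-y_k\rangle\le\Phi_{k-1}$. Therefore, with $s_0=\Phi_0=0$,

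$$\langle T_{H_k}(z_k),z_k-u\rangle\ge s_k\Phi_k-(s_k-1)\Phi_{k-1}\ge s_k\Phi_k-s_{k-1}\Phi_{k-1}.$$

The sum over $k$ is at least $s_K\Phi_K\ge0$. ∎

**Proof of Lemma 1.** We assume $A\ge C$. Otherwise we apply the construction to $(y,x)\mapsto-H(x,y)$, which has the same operator with the blocks exchanged, and exchange $A$ and $C$.

*Construction.* Put

$$K=2B,\qquad s=\min\{\sqrt{A/C},\,K\},\qquad s_k=\min\{k,s\},\qquad w_0=w.$$

Divide $[0,1)$ into $K$ equal periods. Let $z_k=(x_k,y_k)$ be the mean of the path over period $k$, and define $H_k$ by (14). The function $H_k$ is known at the start of period $k$. It is convex-concave and $(L_{xx}/s_k,\,L_{xy},\,s_kL_{yy})$-smooth, and its gradient costs one call of $\nabla H$.

Write $w_{k-1}=(w^x_{k-1},w^y_{k-1})$ and consider the convex functions

$$\phi_k(x)=H_k(x,w^y_{k-1}),\qquad\psi_k(y)=-H_k(w^x_{k-1},y).$$

During period $k$, with time rescaled to that period, run two surrogates of Lemma 5 with $\lambda=B$:

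- for $\phi_k$ on the $x$-block, with center $w^x_{k-1}$ and $L=A/s_k$;
- for $\psi_k$ on the $y$-block, with center $w^y_{k-1}$ and $L=s_kC$.

Announce the pair of their maps plus $K(z-w_{k-1})$.

Let $h(t)$ be the pair of their responses. Let $h_k$ be its mean over the period, and let $V_k$ be $\operatorname{Cov}(h,z)$ over the rescaled period. At the end of the period, use three more calls to compute

$$\pi_k=(\nabla\phi_k(x_k),\nabla\psi_k(y_k)),\qquad\tau_k=T_{H_k}(z_k).\tag{15}$$

The last of these calls also gives $\zeta_k$. Then set

$$w_k=z_k+(h_k-\tau_k)/K.\tag{16}$$

The $A$-test checks (13) for $\phi_k$ in every period, and the $C$-test checks it for $\psi_k$. The $B$-test checks that, in every period,

$$\|\tau_k-\pi_k\|\le B\|z_k-w_{k-1}\|.\tag{17}$$

*Property 1.* Period $k$ takes at most $5+15\sqrt{A/(s_kB)}+15\sqrt{s_kC/B}$ calls. Since $ks/K\le s_k\le s$, we have $\sum_ks_k^{-1/2}\le2K/\sqrt s$. The total is therefore at most

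$$10B+60\sqrt{AB/s}+30\sqrt{BCs}.$$

By the choice of $s$, we have $\sqrt{BCs}\le\sqrt B(AC)^{1/4}$ and $\sqrt{AB/s}\le\sqrt B(AC)^{1/4}+\sqrt A$. This gives the bound $\mathcal C(A,B,C)$.

*Property 2.* If $A\ge L_{xx}$, then $\phi_k$ is $(A/s_k)$-smooth and the $A$-test passes by Lemma 5. The $C$-test is treated in the same way. The two blocks of $\tau_k-\pi_k$ have norms at most $L_{xy}\|y_k-w^y_{k-1}\|$ and $L_{xy}\|x_k-w^x_{k-1}\|$. So (17) holds if $B\ge L_{xy}$.

*Property 3.* Suppose that all tests pass. Adding the two instances of (13) gives

$$V_k\ge\tfrac1{2B}\|h_k-\pi_k\|^2-\tfrac B2\|z_k-w_{k-1}\|^2.$$

Together with (16) and (17), this implies

$$\begin{aligned}\tfrac K2\|z_k-w_k\|^2=\tfrac1{4B}\|h_k-\tau_k\|^2&\le\tfrac1{2B}\|h_k-\pi_k\|^2+\tfrac B2\|z_k-w_{k-1}\|^2\\&\le V_k+\tfrac K2\|z_k-w_{k-1}\|^2.\end{aligned}\tag{18}$$

On period $k$ the full response is $g=h+K(z-w_{k-1})$. Its covariance with $z$ is at least $V_k$. By (16), its mean is $\tau_k+K(w_k-w_{k-1})$. Hence the mean of $\langle g-T_H(u),z-u\rangle$ over the period is at least

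$$V_k+\langle\tau_k-T_H(u),z_k-u\rangle+K\langle w_k-w_{k-1},z_k-u\rangle.$$

The last term equals

$$\tfrac K2\big(\|w_k-u\|^2-\|w_{k-1}-u\|^2+\|z_k-w_{k-1}\|^2-\|z_k-w_k\|^2\big).$$

By (18), the mean over the period is therefore at least

$$\langle\tau_k-T_H(u),z_k-u\rangle+\tfrac K2\big(\|w_k-u\|^2-\|w_{k-1}-u\|^2\big).$$

Multiply by the period length $1/K$, sum over $k$, and apply Lemma 6. This gives (7). ∎

**Proof of Theorem 2.** In the coordinates of step 1, the three smoothness constants of $F_i$ are the numbers (9). Properties 1 and 2 of Lemma 1 give the cost of a pass and the claim about doubling. In particular, only finitely many passes fail.

In these coordinates, the Euclidean norm is $\Gamma^{-1/2}$ times the original $\Sigma$-norm, and the proximal point $u$ satisfies $T(u)+\Gamma(u-w)=0$. By (8), the responses $g_i$ satisfy

$$\sum_i\big(g_i(t)-T_{F_i}(u)\big)=-\Gamma\big(z(t)-u\big).$$

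In the last pass, all tests succeed. Summing (7) over $i$ and using Jensen's inequality gives

$$\Gamma\|\bar z-u\|^2\le\Gamma\int_0^1\|z(t)-u\|^2\,dt\le\frac m2\|w-u\|^2.$$

Since $\Gamma=128m$, this is (6). ∎

### A.3 Proof of Theorem 3

By Theorem 2, condition (6) holds in every call. Theorem 1 then gives the accuracy claim and $\Sigma\succeq\mathbf M/50$.

Put $\Theta=100\Gamma$ and $t^+=\max\{1,t\}$. By (9), at all times

$$A_i\le\Theta(a_i^+)^2,\qquad B_i\le\Theta b_i^+,\qquad C_i\le\Theta(c_i^+)^2.\tag{19}$$

Each of the $3m$ guesses starts at $1$ and never exceeds $\Theta\kappa$. So at most $3m\log_2(\Theta\kappa)$ passes fail during the whole run.

Next, $\sqrt{a_i^+b_i^+c_i^+}\le\mathcal N_i$. This is clear if $a_i,b_i,c_i\ge1$. Otherwise one factor equals $1$, and the square root is at most the larger of the other two. By (19), every pass therefore calls $\nabla F_i$ at most $360\,\Theta\,\mathcal N_i$ times.

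The initialization takes three calls of each oracle, and every iteration contains two successful passes. The number of calls of $\nabla F_i$ is thus at most

$$3+360\,\Theta\,\mathcal N_i\big(2k_\varepsilon+3m\log_2(\Theta\kappa)\big),$$

which is the stated bound.

If the constants are known, fix $\Sigma=\mathbf M$ and set the guesses to the least positive integers not smaller than (9). Then (19) holds and no pass fails. By (6), Lemma 2(a) and Lemma 2(c),

$$\|\mathrm{Prox}(z,\mathbf M)-z^*\|_{\mathbf M}\le\big(\tfrac1{16}+\tfrac12\big)\|z-z^*\|_{\mathbf M}.$$

Hence $\mathcal O(\log\frac1\varepsilon)$ passes suffice. ∎

## B PROOF OF THEOREM 4

We use the resisting oracle of Nemirovsky & Yudin (1983), with two quadratic chains that differ only at the far end.

**The two functions.** Put $r=1-1/k$ and $N=2n$. The bound on $\nu$ gives $n\ge1.6k-1\ge k$. For orthonormal vectors $e_1,\dots,e_N$, write $s_j=\langle e_j,x\rangle$. For $\beta\in\{0,1\}$ define

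$$f_\beta(x)=\frac12\sum_{j<N}(s_j-rs_{j+1})^2+\frac\beta2s_N^2+\frac\nu2\|s\|^2-s_1+\frac12\big(\|x\|^2-\|s\|^2\big).$$

Let $Q$ be the matrix of the form $\sum_{j<N}(s_j-rs_{j+1})^2$. If $U$ is the shift matrix, then $s^\top Qs+s_N^2=\|(\mathbf I-rU)s\|^2$. This lies between $k^{-2}\|s\|^2$ and $4\|s\|^2$. Thus both functions are $5$-smooth, $f_1$ is $k^{-2}$-strongly convex, and $f_0$ is $\nu$-strongly convex. By eigenvalue interlacing, the second smallest eigenvalue of $Q$ is at least $k^{-2}$.

**The adversary.** The functions $p$ and $q$ will both have this form, each with its own orthonormal system. When the $j$-th query to one of them arrives, $j\le n$, choose its vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to its first $j$ query points. All later vectors will also be orthogonal to these points. At the query we then have $s_j=\dots=s_N=0$. So the value and the gradient are determined by $e_1,\dots,e_j$ and do not depend on $\beta$.

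Stop as soon as one function has been queried $n$ times. Give that function $\beta=1$ and the other $\beta=0$. If the method ceases to make queries earlier, assign the two values in either order.

So far the method has produced at most $2n$ estimates. Complete each orthonormal system with vectors orthogonal to all queries and estimates in its block. This is possible in dimension at least $5n$. The resulting problem agrees with all the answers given. Every estimate produced so far has $s_{n+1}=\dots=s_N=0$ in both blocks.

**The solution.** The point $z^*$ is the pair of minimizers. Since $\|\nabla f_1(0)\|=1$, the minimizer of $f_1$ has norm at most $k^2$. It contributes at most $k^2$ to $\|z^*\|_{\mathbf M}^2$.

The kernel of $Q$ is spanned by the unit vector $v$ with positive entries $v_j$ proportional to $r^{N-j}$. The minimizer of $f_0$ lies in the span of $e_1,\dots,e_N$ and has coordinates

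$$s^*=(Q+\nu\mathbf I)^{-1}(1,0,\dots,0)^\top=Dv+s^\perp,\qquad D=\frac{v_1}\nu,\quad s^\perp\perp v,\quad\|s^\perp\|\le k^2.$$

Since $r^k\ge\frac14$, the choice of $n$ gives

$$v_1^2\ge(1-r^2)\,r^{4n}\ge\frac{2^{-8n/k}}k\ge\frac{\sqrt\nu}k.$$

Hence $\nu D^2\ge1/(k\sqrt\nu)\ge1000k^2$, and in particular $k^2\le D/100$. It follows that

$$\|z^*\|_{\mathbf M}^2\le k^2+\nu(D^2+k^4)\le1.01\,\nu D^2.$$

The last $n$ coordinates of $v$ have squared norm $1/(1+r^{2n})\ge1/(1+e^{-2})>0.93^2$. Every estimate $z$ considered above therefore satisfies

$$\|z-z^*\|_{\mathbf M}^2\ge\nu\,(0.93D-k^2)^2\ge0.84\,\nu D^2>\tfrac14\|z^*\|_{\mathbf M}^2.$$

None of these estimates is $\frac12$-accurate. ∎
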